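# Single-index modulated multiple testing with an unknown operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $m$ hypotheses comes with several dependent $p$-values, power depends on how they are combined. Du and Zhang combine two of them through the normal quantile function and leave the role of this operator open. We show that the operator can be learned. For $d$ $p$-values per hypothesis, we construct a procedure that runs in polynomial time and controls the false discovery rate in finite samples. It approaches oracle power whenever the likelihood ratio is a monotone function of a sum of monotone transformations of the $p$-values. All $d+1$ functions are unknown, and none needs to be continuous. The null law may be known or, under one further condition on the alternative, merely centrally symmetric. The loss of power is at most of order $m^{-1/7}$, up to logarithms and a polynomial in $d$. Monotone interactions of any fixed order are also covered, at a slower polynomial rate. The only smoothness condition concerns the null density, and it cannot be dropped. The proof rests on an inequality for three adjacent grid boxes, which prevents the discretization error from being multiplied by the number of parameters.

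## 1. Introduction

Genomic and imaging studies test thousands of hypotheses at once, and usually record more about each than one $p$-value. Weighting [12] and filtering [5] use such information to gain power at a given false discovery rate (FDR) [2]. They require it to be independent of the primary $p$-value under the null. The theory of multivariate $p$-values in [7] makes a similar assumption.

Du and Zhang [10] removed this assumption. Their single-index modulated (SIM) procedure reduces a pair of $p$-values to
$$
\Psi\{\cos(\theta)\Psi^{-1}(p_1)+\sin(\theta)\Psi^{-1}(p_2)\},\tag{1.1}
$$
where $\Psi$ is the normal distribution function $\Phi$. It selects $\theta$ from the data and controls the FDR asymptotically. The choice $\Psi=\Phi$ comes from a bivariate normal model, and their discussion asks about the role of a general operator $\Psi$. The choice matters: (1.1) contains the Fisher, Stouffer and Edgington combinations, each of which is optimal against its own alternatives [15].

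Later work has shown how to keep the FDR under control while a ranking of the hypotheses is learned [18, 23, 25, 28]. Much less is known about whether the best ranking can be found. The power guarantees in [25] use density estimation, or empirical risk minimization over a class of finite VC dimension. Those in [6] concern a normal means model, and [27] treats scalar statistics with a symmetric null.

The associated regression problem is an additive model with an unknown link. It has been solved statistically for smooth functions [16], and in polynomial time for a Lipschitz link and components of bounded total variation [20]. Other efficient methods take the index to be linear [17, 19, 26]. Polynomial regression handles rough additive thresholds for independent coordinates, but the exponent of its running time grows with the accuracy [3]. We know of no earlier method for arbitrary monotone operators and links whose sample size and running time are polynomial in both dimension and accuracy.

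This paper gives such a method. The natural first step is to cut each axis into $n$ bins, which makes the index linear in $dn$ parameters and introduces an average error of order $1/n$. However, general efficient methods for linear rules with unrestricted weights amplify such an error by roughly the number of parameters [22]. The product does not tend to zero. We avoid this loss by comparing each grid box with its two neighbors along the diagonal. Their contrast bounds the discretization error, and it can be checked by linear tests.

Several other ingredients are borrowed. Boosting on the level sets of a predictor follows [13, 20]. Reducing leverage by reweighting follows [8], and related devices appear in halfspace learning [4, 9]. Bracketing a monotone index by endpoint values is familiar from interval data [24]. The final threshold is a sign-counting rule [1] with cross-fitting [18] and a uniform martingale bound [21].

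Section 2 outlines the procedure. Section 3 defines the oracle and the model. Section 4 gives the construction, Section 5 states the theorems, and Section 6 discusses their limits. Proofs are in Appendices A and B.

## 2. Overview of the procedure

### 2.1. Review of the testing problem

Hypothesis $i$ has a vector $Z_i\in\mathbb R^d$, large values of which speak against the null. One may take $Z_{ij}=\Phi^{-1}(1-p_{ij})$, or the raw test statistics. The first coordinate is the primary one.

If $R$ hypotheses are rejected, $V$ of them wrongly, then $\mathrm{FDR}=E\{V/(R\vee1)\}$. Power is measured in the two-groups model. There the hypotheses are independent, each is null with probability $\pi_0=1-\pi_1\in(0,1)$, and $Z_i$ has density $f_0$ under the null and $f_1$ otherwise. Write $F_0,F_1$ for these laws, $F=\pi_0F_0+\pi_1F_1$, and
$$
\mathrm{Power}=E(R-V)/(m\pi_1).
$$
Throughout, $m\ge2$, $0<\alpha\le1/2$, $L=\lceil\log_2m\rceil$ and $\mathbf 1=(1,\dots,1)^T$. We write $F(\varphi)=\int\varphi\,dF$, and $C$ denotes absolute constants.

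### 2.2. Outline of the procedure

(a) Convert the hypotheses into *items* $(X,y)$, whose label $y=\pm1$ is a fair coin under the null.

(b) Assign each item to a grid box. With small probability, use a diagonal neighbor of the box that contains it.

(c) Split the items into halves. Score each half by an estimate of $u(X)=E(y\mid X)$ that uses only the labels of the other half.

(d) Sort the items by score. Reject the positive items in the longest initial segment that contains few enough negative ones.

Method I assumes that one can sample from $F_0$. Method II assumes only that $Z_i$ and $-Z_i$ have the same null law, which is condition (N3) of [10].

## 3. Optimal rejection region for multivariate $p$-values

### 3.1. The oracle

A possibly randomized rejection region is a function $\varphi:\mathbb R^d\to[0,1]$. For Method I, put $F^*=F_0$. For Method II, let $F^*$ be the law of $-Z$ under $F$, and consider only regions contained in $\{z_1>0\}$. The oracle power is
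$$
\Pi(\alpha)=\sup\{F_1(\varphi):F^*(\varphi)\le\alpha F(\varphi)\}.\tag{3.1}
$$
No restriction is placed on the shape of $\varphi$.

For Method I, (3.1) is the largest power with Bayesian false discovery rate $\pi_0F_0(\varphi)/F(\varphi)\le\pi_0\alpha$, the level at which the Benjamini–Hochberg procedure operates. For Method II, suppose that $F_1(z_1>0)=1$, as condition (C5) of [10] requires. Then $F^*(\varphi)=\pi_0F_0(\varphi)$, and (3.1) is the full optimal power at level $\alpha$ in Proposition 1 of [10].

The room available in the constraint is measured by
$$
\mu=\pi_1^{-1}\sup_\varphi\{\alpha F(\varphi)-F^*(\varphi)\}.
$$
Since $F\ge\pi_1F_1$ and $F(\varphi)-F^*(\varphi)\le\pi_1$, we have
$$
(\alpha-\alpha')\Pi(\alpha')\le\mu\le1\qquad\text{for all }\alpha'<\alpha.\tag{3.2}
$$

### 3.2. General operators

For $1\le k\le d$, let $\mathcal T_k$ be the class of coordinatewise nondecreasing Borel functions of the form
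$$
t(z)=\sum_{I\subset\{1,\dots,d\},\,|I|=k}a_I(z_I).
$$
The class $\mathcal T_1$ generates the rejection regions of (1.1) for every $\Psi$ and every $\theta\in[0,\pi/2]$. It also allows a different operator for each coordinate. We consider two models, in which $t\in\mathcal T_k$ and the nondecreasing function $\lambda\ge0$ are unknown.

**(M1)** $f_1(z)=\lambda\{t(z)\}f_0(z)$.

**(M2)** $f_1(z)=\lambda\{t(z)\}f_0(z)\,\mathrm I(z_1>0)$.

Model (M1) with $k=1$ covers independent $p$-values with arbitrary positive decreasing alternative densities. It covers the equal-covariance normal model of [10] with nonnegative weights, also when the effect size is positive and random. Model (M2) adds the requirement that nonnull primary $p$-values lie below $1/2$.

### 3.3. The role of the null distribution

Our only smoothness condition is the following, with constants $M,\Lambda\ge1$.

**(R)** On $[-M,M]^d$, the density $f_0$ is positive and $|\log f_0(z+s\mathbf 1)-\log f_0(z)|\le\Lambda|s|$.

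For $N(0,\Sigma)$, it holds with $\Lambda=1\vee M\|\Sigma^{-1}\mathbf 1\|_1$. Multivariate $t$ laws satisfy it too. We write $\tau=(F_0+F_1)(\|z\|_\infty>M-1)$ for the tail mass.

Du and Zhang found negative correlation under the null to be favorable for power. It also makes $\Lambda$ large, and the next result shows that the resulting difficulty is real.

**Proposition 1.** *Let $d=2$, $k=1$ and $\pi_0=1/2$. For every $m$ and $\eta>0$, there is a nonsingular bivariate normal null $F_0$ with the following property. Any procedure that controls the FDR at level $\alpha$ for all $F_1$ has power at most $4\alpha+\eta$ against some $F_1$ that satisfies (M1), (M2) and $\Pi(\alpha/2)=1$.*

## 4. Estimation and control of FDR

The tuning constants are $k,M,\Lambda$ and an accuracy $\kappa$, where $1/\kappa\ge600$ is an integer.

### 4.1. Constructing the labels

*Method I.* Draw independent $\widetilde Z_i\sim F_0$. For each $i$, toss a fair coin to send one of the items $(Z_i,+1)$ and $(\widetilde Z_i,-1)$ to a first family, and the other to a second family. Put $\mathcal X=[-M,M]^d$.

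*Method II.* There is one family, with $y_i=\operatorname{sign}(Z_{i1})$ and $X_i=y_iZ_i$. A zero is given a random sign. Put $\mathcal X=[0,M]\times[-M,M]^{d-1}$.

Each family has $m$ items and is scored separately.

### 4.2. Boxes and weights

Put $h=\kappa/(24\Lambda)$. For $b\in(h\mathbb Z)^d$, define three boxes
$$
C_r(b)=b+rh\mathbf 1+[0,h)^d,\qquad r=-1,0,1.
$$
Call $b$ *inner* if their closures lie in $\mathcal X$.

For a grid point $b\in[-M,M]^d$, let $x(b)$ list the indicators of $\{b_I=\xi\}$, over all sets $I$ of size $k$ and all grid points $\xi\in[-M,M]^k$. On the grid, the constants and all members of $\mathcal T_k$ are linear functions of $x(b)$. Let $D$ be twice the length of $x(b)$, so that
$$
1/\kappa\le D\le2(50dM\Lambda/\kappa)^k.
$$
If $D>m$, give every item the score zero. Otherwise proceed as follows.

Put $\varepsilon=1/(DL)$. Draw independent $r_i\in\{-1,0,1\}$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, and define $b_i$ by $X_i\in C_{r_i}(b_i)$. If $b_i$ is not inner, the item gets the score zero and takes no part in the fitting. If it is inner, set
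$$
x_i=(x(b_i),x(b_i+h\mathbf 1))\in\{0,1\}^D.
$$

The following reweighting result is a variant of that in [8].

**Proposition 2.** *Let $x_1,\dots,x_n\in\{0,1\}^D$ be nonzero, with $n\ge8D$, and put $\ell=\lfloor n/(8D)\rfloor$. In polynomial time one can find $\omega\in[0,1]^n$, at least half of whose entries equal one, such that the orthogonal projection onto*
$$
\mathcal L=\{(\omega_iw^Tx_i)_{i\le n}:w\in\mathbb R^D\}
$$
*has all diagonal entries at most $1/\ell$. Every $\psi\in\mathcal L$ with $\|\psi\|_1\le\ell$ then satisfies $\|\psi\|_\infty\le1$ and $\|\psi\|_2^2\le\ell$.*

### 4.3. Estimating the ranking

Let $\mathcal G(\gamma)=\{\pm((1+\gamma)^j-1)/m:j\ge0\}$, and fix $\gamma=10^{-5}$. Each item carries three numbers:

- a score $\hat u_i\in\mathcal G(\kappa)\cap[-1,1]$;
- a correction $c_i$, on the ladder $\mathcal G(\gamma)$ cut off at its first points beyond $\pm2$;
- a contrast estimate $e_i$, on the ladder $\mathcal G(\gamma)$ cut off at its first points beyond $\pm3/\varepsilon$.

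Let $J\le CL$ be the number of positive points on the second ladder. Put $T=8DLJ/\gamma$ and $N=LT$. Assign the items independently and uniformly to $2N$ batches.

**Algorithm.** Start with all items active and $\hat u_i=0$. Run $L$ stages of $T$ rounds each, resetting $c_i=e_i=0$ at the start of every stage. Round $n\in\{1,\dots,N\}$ has four steps.

1. Partition the active items into *cells* according to $(\hat u_i,c_i,e_i)$.

2. Let $I_i$ indicate membership of batch $n$, put $q_n=1/(2N-n+1)$, and compute
$$
Y_i^{(1)}=\frac{I_i}{q_n}\,\frac{\mathrm I(r_i=0)(y_i-\hat u_i-c_i)}{1-2\varepsilon},\qquad
Y_i^{(2)}=\frac{I_i}{q_n}\,\frac{3r_iy_i}{\varepsilon}-e_i.
$$

3. In each cell, take the whole cell as the first *layer*. While the current layer has at least $8D$ items, apply Proposition 2 to it. For $j=1,2$, maximize $\sum_iY_i^{(j)}\psi_i$ over $\psi\in\mathcal L$ with $\|\psi\|_1\le\ell$. The items with $\omega_i<1$ form the next layer. There are at most $L$ layers. Let $\psi^{(j)}$ be the sum of the maximizers, extended by zero, divided by $L$.

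4. With probability $|\psi_i^{(1)}|$, move $c_i$ one step in the direction of the sign of $\psi_i^{(1)}$. Move $e_i$ likewise, using $\psi_i^{(2)}$. Cancel any move past the end of a ladder. Deactivate batch $n$.

At the end of a stage, choose one of its rounds uniformly at random. Replace each active score by the permitted score nearest to the value that $\hat u_i+c_i$ had at the start of that round.

This scores the items in batches $N+1,\dots,2N$ without reading their labels. A second run, with the two halves exchanged, scores the rest. The only optimization problems involved are linear programs and the one in Proposition 2. Given the items and their boxes, the running time is therefore polynomial in $m$ and $d$.

### 4.4. Procedure for controlling FDR

Pool the families and sort the items by decreasing score, breaking ties by index and then by family. Let $R(n)$ and $\widetilde R(n)$ count the positive and negative labels among the first $n$ items. Let $\hat n$ be the largest $n$ with
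$$
(1+\kappa)^2\{\widetilde R(n)+n_\kappa\}\le\alpha R(n),\qquad n_\kappa=8\kappa^{-1}\log(1/\kappa),\tag{4.1}
$$
or zero if there is none. Reject the hypotheses belonging to the positive items among the first $\hat n$.

## 5. Theoretical justification

The first result concerns estimation of $u$. Let $\mathcal X^\circ$ be the set of points whose closed $\ell_\infty$-ball of radius $3h$ lies in $\mathcal X$.

**Theorem 1.** *Let $(X_i,y_i)$, $i\le m$, be i.i.d. Suppose that on $\mathcal X$ the subdensities of $X$ with $y=1$ and with $y=-1$ are*
$$
A\{t(x)\}\nu(x)\quad\text{and}\quad B\{t(x)\}\nu(x).
$$
*Here $t\in\mathcal T_k$, $A\ge0$ is nondecreasing, $B\ge0$ is nonincreasing, $A+B>0$, and $\nu$ satisfies (R) on $\mathcal X$. Then*
$$
E\,\frac1m\sum_{i=1}^m|\hat u_i-u(X_i)|\le CL\Omega+\frac{CD^2L^5}{\sqrt{\kappa m}},
$$
*where $\Omega=\kappa E|u(X)|+E\{|u(X)|\,\mathrm I(X\notin\mathcal X^\circ)\}$.*

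Taking $A=(1+g)/2$ and $B=(1-g)/2$ gives the regression model $E(y\mid X)=g\{t(X)\}$. Theorem 1 thus applies to every nondecreasing link $g$ and every $t\in\mathcal T_k$, as soon as the design density satisfies (R).

FDR control requires none of (M1), (M2) and (R).

**Theorem 2.** *Suppose that, given which hypotheses are null, the null vectors are independent of each other and of the nonnull vectors. Suppose that each has law $F_0$ (Method I) or a centrally symmetric law (Method II). Then $\mathrm{FDR}\le\alpha$ for all $m$, $d$ and tuning constants.*

Our main result is the power guarantee.

**Theorem 3.** *Assume the two-groups model, (R) and $\mu>0$. For Method I, assume (M1). For Method II, assume that $F_0$ is centrally symmetric, and that either (M2) holds or (M1) holds with $t$ odd. Then*
$$
\mathrm{Power}\ge\Pi(\alpha)-\frac C\mu\left\{L(\kappa+\tau)+\frac{D^2L^5}{\pi_1\sqrt{\kappa m}}\right\}.
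$$

The bound involves no norm or modulus of continuity of the operators or of $\lambda$. For $k=1$, choosing $\kappa$ to balance its terms gives
$$
\mathrm{Power}\ge\Pi(\alpha)-\frac C\mu\left[L^5\left\{\frac{(dM\Lambda)^4}{m\pi_1^2}\right\}^{1/7}+L\tau\right].
$$

**Remark.** The choice $\kappa=L^{-2}$ needs no knowledge of $\pi_1$. Fix $k$ and let the model vary with $m$. Suppose that $L\tau\to0$, and that $\Pi(\alpha')$ stays away from zero for some fixed $\alpha'<\alpha$. By (3.2), the loss of power tends to zero whenever
$$
m\pi_1^2\ge(dM\Lambda)^{4k}L^{8k+13}.
$$
For a normal null with eigenvalues bounded below and $M=O(L)$, it is enough to have $d^{4k}\sqrt m$ expected nonnulls, up to logarithmic factors.

## 6. Discussion

The operator in the SIM procedure need not be specified in advance. Whenever some choice of operators and weights gives the optimal rejection regions, its power can be approached with a polynomial number of hypotheses, in polynomial time, and with exact FDR control. This holds under the conditions of Theorem 3, and Proposition 1 shows that some control of the null law is necessary.

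We do not claim that the exponent $1/7$ or the powers of $d$ are optimal. The constants were chosen for the proofs and are too large for practical use, and no numerical study has been made. When the null is only known to be symmetric, our power bound for asymmetric operators needs (M2). Dependence across hypotheses is not treated.

## Appendix A: Proofs of main results

We first prove two lemmas in the setting of Theorem 1. For an inner $b$, let $\nu_r=\int_{C_r(b)}\nu$. Let $A_r,B_r$ be the $\nu$-averages of $A\circ t$ and $B\circ t$ over $C_r(b)$, and put $W_r=A_r-B_r$. Define
$$
Q_0=\nu_0(A_0+B_0),\qquad Q=P(b_i=b),\qquad\rho=Q_0/Q,
$$
$$
\bar u=\frac{W_0}{A_0+B_0},\qquad\delta=\frac{W_1-W_{-1}}{A_0+B_0},\qquad v=\frac{3(\nu_1W_1-\nu_{-1}W_{-1})}{Q}.
$$
For every constant $a$,
$$
E\left\{\frac{\mathrm I(r_i=0)(y_i-a)}{1-2\varepsilon}\,\Big|\,b_i=b\right\}=\rho(\bar u-a),\qquad
E\left\{\frac{3r_iy_i}{\varepsilon}\,\Big|\,b_i=b\right\}=v.\tag{A.1}
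$$
In particular, $|v|\le3/\varepsilon$. Also put
$$
g=\frac{A-B}{A+B},\quad t^-=t(b),\quad t^+=t(b+h\mathbf 1),\quad\zeta=|v|+\kappa|\bar u|,\quad\tilde\rho=\rho\vee\tfrac14.
$$
The function $g$ is nondecreasing. A subscript $i$ denotes evaluation at $b_i$.

**Lemma 1.** *For every inner $b$,*
$$
\rho\le2,\qquad g(t^-)\le\bar u\le g(t^+),\qquad g(t^+)-g(t^-)\le v+\kappa|\bar u|.\tag{A.2}
$$
*Moreover, with all expectations restricted to the event that $b_i$ is inner,*
$$
E\zeta_i\le C\Omega,\qquad P(\rho_i<1/4)\le C\varepsilon\Omega,\qquad E|\bar u_i-u(X_i)|\le C\Omega.\tag{A.3}
$$

*Proof.* Write $A^\pm=A(t^\pm)$ and $B^\pm=B(t^\pm)$. Monotonicity gives $A_{-1}\le A^-\le A_0\le A^+\le A_1$, and the reverse chain for $B$. Hence
$$
g(t^+)-\bar u=\frac{2\{A^+(B_0-B^+)+B^+(A^+-A_0)\}}{(A^++B^+)(A_0+B_0)}\in\left[0,\frac{2(W_1-W_0)}{A_0+B_0}\right].
$$
The lower corner is treated in the same way. This proves the middle claim of (A.2), and shows that $g(t^+)-g(t^-)\le2(\delta\wedge1)$.

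Put $\kappa'=\kappa/12$. By (R), $|\nu_r/\nu_0-1|\le\kappa'$. It follows that
$$
1-2\varepsilon\le\frac Q{Q_0}\le1-2\varepsilon+\varepsilon(1+\kappa')(2+\delta)\le(1+\kappa')(1+\varepsilon\delta),\tag{A.4}
$$
$$
|v/(3\rho)-\delta|\le\kappa'(2|\bar u|+\delta).\tag{A.5}
$$
Thus $\rho\le2$, and
$$
v+\kappa|\bar u|\ge3\rho(1-\kappa')\delta\ge\frac{2.5\,\delta}{1+\varepsilon\delta}\ge2(\delta\wedge1).
$$
This completes (A.2).

Next we claim that
$$
\sum_{b\text{ inner}}Q_0\delta=\sum_{b\text{ inner}}\nu_0(b)\{W_0(b+h\mathbf 1)-W_0(b-h\mathbf 1)\}\le C\Omega.\tag{A.6}
$$
Collect the coefficient of each $W_0(b)$. If both $b\pm h\mathbf 1$ are inner, its absolute value is at most $2\kappa'\nu_0(b)$. If just one is inner, it is at most $2\nu_0(b)$, and $C_0(b)$ does not meet $\mathcal X^\circ$. Since $\nu_0(b)|W_0(b)|\le E\{|u(X)|\,\mathrm I(X\in C_0(b))\}$, the claim follows.

We also have $\sum Q_0|\bar u|\le E|u(X)|$. Together with (A.4)–(A.6), this gives $\sum Q\zeta\le C\Omega$. If $\rho<1/4$, then (A.4) implies $\varepsilon\delta>1$ and $Q\le3\varepsilon\delta Q_0$. Summing gives the second bound in (A.3).

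For the third bound, the event $r_i=0$ contributes at most $2\sum Q_0\delta$. By (A.4), the event $r_i\ne0$ contributes at most
$$
2\varepsilon E|u(X)|+2\varepsilon\sum Q_0(2+\delta)|\bar u|.
$$
Both are at most $C\Omega$, because $\varepsilon\le\kappa$. ∎

The next lemma is the main step. It says that a constant prediction which passes two families of linear tests is accurate, with constants that do not depend on $D$.

**Lemma 2.** *Take finitely many items with inner $b_i$, weights $\omega_i\ge0$ that are not all zero, and real numbers $a,e$. Write $\langle\cdot\rangle$ for the $\omega$-weighted average, and put $\eta_i=\bar u_i-a$. Suppose that every vector $\psi=(\omega_iw^Tx_i)_i$ satisfies*
$$
\sum_i\tilde\rho_i\eta_i\psi_i\le G\|\psi\|_1,\qquad\sum_i(v_i-e)\psi_i\le G\|\psi\|_1.\tag{A.7}
$$
*Then $\langle|\eta|+|v-e|\rangle\le C_1(G+\langle\zeta\rangle)$, with $C_1=1400$.*

*Proof.* Let $P_\pm=\langle(\pm\eta)\vee0\rangle$. Take $\psi=\pm\omega$ in (A.7) and use $1/4\le\tilde\rho\le2$. This gives
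$$
\langle|\eta|\rangle\le9(P_+\wedge P_-)+4G,\qquad|e|\le G+\langle\zeta\rangle.\tag{A.8}
$$

Choose $t_0$ different from all the $t_i^\pm$, such that $g>a$ at those above $t_0$ and $g\le a$ at those below. Dropping the index $i$, put
$$
s^\pm=t^\pm-t_0,\quad\eta^\pm=g(t^\pm)-a,\quad\Delta=s^+-s^-\ge0,\quad o=\eta^+-\eta^-,
$$
and let $\bar s=(s^+\vee0)+((-s^-)\vee0)>0$. Consider
$$
\Xi=\tilde\rho\,\eta\,(s^-+s^+)+3\Delta(o-\kappa|\eta|).
$$

*Upper bound.* By (A.2), $o-\kappa|\eta|\le(v-e)+|e|+\kappa|a|$. Both $s^-+s^+$ and $\Delta$ are linear functions of $x_i$. Also $|s^-+s^+|\le2\bar s$ and $\Delta\le\bar s$. So (A.7) gives
$$
\langle\Xi\rangle\le\langle\bar s\rangle(5G+3|e|+3\kappa|a|).\tag{A.9}
$$

*Lower bound.* Define
$$
(s^\sharp,\eta^\sharp)=
\begin{cases}
(0,0),&s^+<0,\\
(s^-,\eta^-),&s^+>0\text{ and }s^-\ge s^+/2,\\
(s^+,\eta^+),&s^+>0\text{ and }s^-<s^+/2.
\end{cases}
$$
Define $(s^\flat,\eta^\flat)$ in the same way after reversing all signs and exchanging the two corners. We claim that, for each item,
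$$
5\,\Xi\ge\eta^\sharp s^\sharp+\eta^\flat s^\flat.\tag{A.10}
$$

Suppose first that $s^->0$. Then $\eta\ge\eta^->0$ and $\Delta\le s^+$, so $\Xi\ge\eta s^+/5+3\Delta o$. This is at least $\eta^-s^-/5$. If $s^-<s^+/2$, then $\Delta>s^+/2$, so it is also at least $(\eta+o)s^+/5\ge\eta^+s^+/5$. The case $s^+<0$ is symmetric.

Suppose now that $s^-<0<s^+$. Then $|\eta|\le o$ and $|s^-+s^+|\le\Delta$, so
$$
\Xi\ge(3-2-3\kappa)\Delta o\ge\tfrac15(s^++|s^-|)(\eta^++|\eta^-|).
$$
This proves (A.10).

Across the items, $\eta^\sharp$ is a nonnegative nondecreasing function of $s^\sharp$. Chebyshev's association inequality therefore gives $\langle\eta^\sharp s^\sharp\rangle\ge\langle\eta^\sharp\rangle\langle s^\sharp\rangle$. In addition, $\eta^\sharp\ge(\eta\vee0)-o$ and $s^\sharp\ge(s^+\vee0)/2$, while $o\le\zeta$ by (A.2). The corresponding statements hold for $\flat$. Hence
$$
\langle\Xi\rangle\ge\tfrac1{10}\langle\bar s\rangle\,(P_+\wedge P_--\langle\zeta\rangle).
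$$

Combine this with (A.8), (A.9) and $\kappa|a|\le\langle\zeta\rangle+\kappa\langle|\eta|\rangle$. We obtain
$$
\langle|\eta|\rangle\le724G+549\langle\zeta\rangle+270\kappa\langle|\eta|\rangle.
$$
Since $\kappa\le1/600$ and $\langle|v-e|\rangle\le G+2\langle\zeta\rangle$, the lemma follows. ∎

**Proof of Theorem 1.** The bound is trivial if $D>m$. Otherwise, condition on all the $b_i$ and consider the first run. Sums are over items with inner $b_i$. The number of cells in a round is at most $K=CL^3/\kappa$. Put
$$
\eta_i=\bar u_i-\hat u_i-c_i,\qquad\mathrm{err}_i=|\eta_i|+|v_i-e_i|,\qquad\beta=1/(4DL),
$$
$$
\sigma_i^2=2N\{100+9\varepsilon^{-2}P(r_i\ne0\mid b_i)\},
$$
$$
\Gamma=1+L\sum_i\zeta_i+DL\,\#\{i:\rho_i<1/4\}+DL\Big(K\sum_i\sigma_i^2\Big)^{1/2}+\varepsilon^{-1}\sqrt{DKm}.
$$

*Step 1: gain in one round.* Condition also on the past. The cells, layers and weights are then fixed. The triples $(I_i,r_i,y_i)$ of the active items are independent, and $I_i$ is Bernoulli$(q_n)$ independently of $(r_i,y_i)$. By (A.1), $Y_i^{(1)}$ and $Y_i^{(2)}$ have means $\rho_i\eta_i$ and $v_i-e_i$. Their variances are at most $\sigma_i^2$.

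Fix a layer $\mathcal A$, and let $\xi$ be either vector $Y^{(j)}$ on $\mathcal A$, minus its mean. By Proposition 2,
$$
E\sup_{\psi\in\mathcal L,\,\|\psi\|_1\le\ell}|\xi^T\psi|\le\sqrt\ell\,E\|\mathrm{Proj}_{\mathcal L}\,\xi\|_2\le\Big(\sum_{\mathcal A}\sigma_i^2\Big)^{1/2}.
$$
Since $|\eta_i|\le5$, replacing $\rho_i$ by $\tilde\rho_i$ changes the mean of the first objective by at most $2\,\#\{i\in\mathcal A:\rho_i<1/4\}$.

Let $G$ be the smallest constant for which (A.7) holds on $\mathcal A$, where $a$ and $e$ are the common values of $\hat u_i+c_i$ and $e_i$. The maxima of the two left sides of (A.7) over $\|\psi\|_1\le\ell$ add up to at least $\ell G$. Since $\ell\ge|\mathcal A|/(16D)$, Lemma 2 gives
$$
\ell G\ge\frac1{16D}\Big\{C_1^{-1}\sum_{i\in\mathcal A,\ \omega_i=1}\mathrm{err}_i-\sum_{i\in\mathcal A}\zeta_i\Big\}.
$$
The maximizer of a perturbed objective loses at most twice the largest perturbation.

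Now sum over layers and cells. Every active item has weight one in exactly one layer, except for fewer than $8D$ items per cell. These exceptional items number at most $\sqrt{8DKm}$ in total, and each has $\mathrm{err}_i\le C/\varepsilon$. No item lies in more than $L$ layers. Applying the Cauchy–Schwarz inequality over the cells, we get
$$
E\sum_{\text{active}}\big\{\tilde\rho_i\eta_i\psi_i^{(1)}+(v_i-e_i)\psi_i^{(2)}\big\}\ge\beta\Big\{\frac1{4C_1}\sum_{\text{active}}\mathrm{err}_i-C\Gamma\Big\}.\tag{A.11}
$$
Since the layers at least halve in size, a cell with $n$ items also satisfies
$$
\sum_{\text{cell}}|\psi_i^{(j)}|\le\beta n,\qquad j=1,2.\tag{A.12}
$$

*Step 2: a potential.* Consider a ladder with points $(l_j)$, where $l_0=0$, and a target $z$ within its range. Define a function $U_z$ on the ladder by $\min U_z=0$ and
$$
U_z(l_{j+1})-U_z(l_j)=(l_j+l_{j+1})/2-z.
$$
Each step away from zero lowers $U_z$ by at most $|z|$, so $U_z(0)\le J|z|$. The gaps next to a point $l$ are at most $\gamma(|l|+1/m)$. A random move from $l$ governed by $\psi\in[-1,1]$ therefore changes $U_z$ in expectation by at most
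$$
-\psi(z-l)+\tfrac12\gamma|\psi|(|l|+1/m).
$$
This also holds for a cancelled move, because the first term is then nonnegative.

Within a stage, use the potential
$$
\sum_{\text{active}}\{\tilde\rho_iU_{\bar u_i-\hat u_i}(c_i)+U_{v_i}(e_i)\}.
$$
Deactivating items cannot increase it. The values $c_i,e_i$ are constant on each cell, and
$$
|c_i|+|e_i|\le|\bar u_i-\hat u_i|+|v_i|+\mathrm{err}_i.
$$
Let $\mathcal D$ be the value of $\sum_{\text{active}}|\bar u_i-\hat u_i|$ at the start of the stage. By (A.11), (A.12) and $\gamma\le1/(8C_1)$, one round lowers the potential in conditional expectation by at least
$$
\beta\Big\{\frac1{8C_1}\sum_{\text{active}}\mathrm{err}_i-\gamma\mathcal D-C\Gamma\Big\}.
$$
The potential is nonnegative and starts at no more than $2J(\mathcal D+\sum_i|v_i|)$. Also $\beta T=2J/\gamma$. At a uniformly chosen round of the stage, therefore,
$$
E\sum_{\text{active}}\mathrm{err}_i\le16C_1\gamma\,E\mathcal D+C\Gamma\le\tfrac14E\mathcal D+C\Gamma.
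$$

*Step 3: iteration.* Some permitted score lies within $\kappa(|\bar u_i|+1/m)$ of $\bar u_i$. The new score is therefore within $2|\eta_i|+\kappa(|\bar u_i|+1/m)$ of $\bar u_i$. Hence the next stage starts with $E\mathcal D'\le\frac12E\mathcal D+C\Gamma$. Initially $\mathcal D\le m$, so after $L$ stages the expected error is at most $C\Gamma$. The same holds for the second run.

Finally, average over the $b_i$. We have $E\sigma_i^2\le CN/\varepsilon\le CD^2L^4$. With (A.3) and $DL\varepsilon=1$, this gives
$$
E\Gamma\le CmL\Omega+CD^2L^5\sqrt{m/\kappa}.
$$
The last bound in (A.3) lets us replace $\bar u_i$ by $u(X_i)$. If $b_i$ is not inner, then $X_i\notin\mathcal X^\circ$, so these items contribute at most $m\Omega$. ∎

**Proof of Theorem 2.** There are at most four halves of families. Fix one. Condition on which hypotheses are null, on all the $X_i$ of its family, on the random numbers used in scoring, and on all labels of that family except those of the null items in this half. The order of the items within the half is then fixed, and its null labels are independent fair signs.

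Go through these null items in order, adding $1$ for a positive label and $-(1+\kappa)$ for a negative one. Since
$$
\tfrac12\{e^{\kappa/2}+e^{-\kappa(1+\kappa)/2}\}=e^{-\kappa^2/4}\cosh\{\kappa(2+\kappa)/4\}\le1,
$$
Ville's inequality shows that the maximum of this walk exceeds $x\ge0$ with probability at most $e^{-\kappa x/2}$.

Let $U$ be the sum of these maxima over the halves. Whatever their dependence,
$$
E(U-n_\kappa)_+\le4\cdot\frac2\kappa\,e^{-\kappa n_\kappa/8}=8\le\kappa n_\kappa.
$$
An initial segment of the pooled list meets each half in an initial segment. Hence $V\le(1+\kappa)\widetilde R(\hat n)+U$. By (4.1),
$$
\frac V{R\vee1}\le\frac\alpha{1+\kappa}\cdot\frac{\widetilde R(\hat n)+U}{\widetilde R(\hat n)+n_\kappa}\le\frac\alpha{1+\kappa}\left\{1+\frac{(U-n_\kappa)_+}{n_\kappa}\right\}.
$$
Taking expectations finishes the proof. ∎

**Proof of Theorem 3.** We may assume $D\le m$, since the bound is trivial otherwise.

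*Step 1: accuracy of the scores.* Each family has subdensities of the form required in Theorem 1, on its whole sample space, with $A=1+(\pi_1/\pi_0)\lambda$. The other factors are as follows.

- For Method I, $\nu=\pi_0f_0/2$ and $B=1/\pi_0$.
- For Method II under (M2), $\nu=\pi_0f_0$ and $B=1$.
- For Method II with $t$ odd, $\nu=\pi_0f_0$ and $B(t)=A(-t)$.

In each case $E|u(X)|\le\pi_1$. The boundary term in $\Omega$ is at most $\pi_1\tau$, plus, for Method II, $\pi_1$ times the $F_1$-mass of the slab $\{|z_1|<3h,\ \|z\|_\infty\le M-1\}$.

The translates of this slab by $6hj\mathbf 1$, for integers $0\le j\le1/(6\Lambda h)$, are disjoint and lie in $[-M,M]^d$. By (R) and monotonicity, each has at least $e^{-1}$ times the $F_1$-mass of the slab. That mass is therefore at most $6e\Lambda h\le\kappa$.

Let $\mathrm{Err}$ be the sum of $|\hat u-u|$ over all items. Theorem 1 now gives
$$
E\,\mathrm{Err}\le CH,\qquad H=m\pi_1L(\kappa+\tau)+D^2L^5\sqrt{m/\kappa}.
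$$

Let $\chi$ indicate that an item is positive and belongs to a nonnull hypothesis. Then $E(\chi\mid X)=(A-1)/(A+B)$. Since $A,B\ge1$, both this ratio and $u-(A-1)/(A+B)=(1-B)/(A+B)$ are nondecreasing in $t$. Hence $E(\chi\mid X)=\Theta(u)$ for a nondecreasing $1$-Lipschitz function $\Theta:[-1,1]\to[0,1]$.

*Step 2: length of the selected segment.* Put $c_\alpha=(1-\alpha)/(1+\alpha)\ge1/3$. For a region $\varphi$, define the following sums over all items:
$$
n(\varphi)=\sum\varphi(X),\qquad S_1(\varphi)=\sum\varphi(X)(u-c_\alpha),\qquad S_2(\varphi)=\sum\varphi(X)\Theta(u).
$$
Then
$$
ES_1(\varphi)=\frac{2m}{1+\alpha}\{\alpha F(\varphi)-F^*(\varphi)\},\qquad ES_2(\varphi)=m\pi_1F_1(\varphi).
$$
Fix a region $\varphi$ that is feasible in (3.1), and let $\varphi_0=\mathrm I(u>c_\alpha)$. Then $ES_1(\varphi)\ge0$ and $ES_1(\varphi_0)\ge\mu m\pi_1$. Since $E\sum|u|\le2m\pi_1$, it follows that $En(\varphi)$ and $En(\varphi_0)$ are at most $6m\pi_1$.

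Let $\mathcal F$ be the sum of five terms. The first three are the absolute deviations of $S_1(\varphi)$, $S_1(\varphi_0)$ and $S_2(\varphi)$ from their means. The other two are the largest absolute partial sums of $y-u$ and of $\chi-\Theta(u)$ along the sorted list. Within each half, these summands are independent and centered, given the $X_i$ of the family, the random numbers used in scoring and the labels of the other half. Variance bounds and Doob's inequality give $E\mathcal F\le C\sqrt m$.

Put
$$
\vartheta=\frac{\mathcal F+2\,\mathrm{Err}+2+6\kappa\{n(\varphi)+n(\varphi_0)+1\}+4n_\kappa}{\mu m\pi_1}.
$$
Since $1/\kappa\le m$, we have $E\vartheta\le CH/(\mu m\pi_1)$.

Suppose that $\vartheta\le1$. Let $\varphi'=(1-\vartheta)\varphi+\vartheta\varphi_0$ and $n=\lceil n(\varphi')\rceil$. The first $n$ items have the largest scores, so
$$
\sum_{\text{first }n}(\hat u-c_\alpha)\ge\sum\varphi'(X)(\hat u-c_\alpha)-2.
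$$
Consequently,
$$
\sum_{\text{first }n}(y-c_\alpha)\ge\vartheta\mu m\pi_1-\mathcal F-2\,\mathrm{Err}-2\ge6\kappa n+4n_\kappa.
$$
The left side equals $2\{\alpha R(n)-\widetilde R(n)\}/(1+\alpha)$. Thus $\alpha R(n)\ge\widetilde R(n)+3\kappa n+2n_\kappa$, which implies (4.1). We conclude that $\hat n\ge(1-\vartheta)_+\,n(\varphi)$, whatever the value of $\vartheta$.

*Step 3: true discoveries.* The numbers $\Theta(\hat u)$ are nonnegative and nonincreasing along the list. Therefore
$$
R-V\ge\sum_{\text{first }\hat n}\Theta(\hat u)-\mathrm{Err}-\mathcal F\ge(1-\vartheta)_+S_2(\varphi)-2\,\mathrm{Err}-\mathcal F.
$$
The right side is at least $m\pi_1\{F_1(\varphi)-\vartheta\}-2\,\mathrm{Err}-2\mathcal F$. Take expectations, divide by $m\pi_1$ and use $\mu\le1$. Taking the supremum over $\varphi$ proves the theorem. ∎

## Appendix B: Proofs of the propositions

**Proof of Proposition 1.** Let $F_0$ have standard normal margins, and fix an integer $K\ge4/\alpha$. Cut $(0,\infty)$ into $n$ blocks, each made of $K$ intervals, with all intervals of equal normal probability. Choose one interval uniformly and independently in each block, and call their union $\mathcal S$.

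First take the alternative $F_0(\cdot\mid z_1\in\mathcal S)$. Average the joint law of the data and the null indicators over $\mathcal S$. On the event that no two nonnulls fall in the same block, this average agrees with the two-groups model whose alternative is $F_0(\cdot\mid z_1>0)$. The two laws therefore differ by at most $m^2/n$ in total variation.

In the latter model, every hypothesis has posterior null probability at least $1/3$. Hence $\mathrm{FDR}\ge P(R>0)/3$ and $\mathrm{Power}\le\frac43P(R>0)$, so that $\mathrm{Power}\le4\,\mathrm{FDR}$.

Now write the step function $\mathrm I(z\in\mathcal S)$ as $a_1(z)+a_2(-z)$, where $a_1,a_2$ are bounded nondecreasing step functions. Put $t(z)=a_1(z_1)+a_2(z_2)$, after lowering $a_1$ on $(-\infty,0]$ so that $t<0$ whenever $z_1\le0$. The alternative $F_1^{\mathcal S}=F_0(\cdot\mid t>1/2)$ satisfies (M1) and (M2).

As the correlation tends to $-1$, the symmetric difference of $\{t>1/2\}$ and $\{z_1\in\mathcal S\}$ has $F_0$-probability tending to zero. This holds for each of the finitely many sets $\mathcal S$. Choose $n$ large, and then the correlation close to $-1$. The comparison above shows that the power against $F_1^{\mathcal S}$, averaged over $\mathcal S$, is at most $4\alpha+\eta$.

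Finally, the region $\{t>1/2\}$ has $F_1^{\mathcal S}$-mass one, $F$-mass at least $1/2$ and $F^*$-mass at most $1/K$. Thus $\Pi(\alpha/2)=1$. ∎

**Proof of Proposition 2.** We use Edmonds' base packing theorem [11]. It states that a finite family $I$ of vectors contains $q$ disjoint bases of its span if and only if
$$
|I\setminus I'|\ge q(\operatorname{rank}I-\operatorname{rank}I')\qquad\text{for all }I'\subset I.
$$

Choose $I\subset\{1,\dots,n\}$ to minimize the submodular function $2\ell\operatorname{rank}I-|I|$. This takes polynomial time [14]. Put $r=\operatorname{rank}I$. Comparison with the full set gives $n-|I|\le2\ell(D-r)$, so $I$ is nonempty. Comparison with subsets shows that $I$ contains $2\ell$ disjoint bases.

Set $\omega_i=0$ outside $I$ and $\omega_i=1$ on $I$. Keep only $r$ coordinates, chosen so that the span of $I$ projects bijectively onto them. This does not change $\mathcal L$. Let $S=\sum_i\omega_i^2x_ix_i^T$. The diagonal entries of the projection onto $\mathcal L$ are $H_i=\omega_i^2x_i^TS^{-1}x_i$, and they sum to $r$. As long as some $H_i$ exceeds $1/\ell$, halve the corresponding $\omega_i$.

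The matrix $S$ only decreases. An index that has been halved therefore satisfies $H_i>1/(4\ell)$ from then on, so at most $4\ell r$ indices are ever halved. In total, at most $2\ell(D-r)+4\ell r\le n/2$ weights differ from one.

Each halving multiplies $\det S$ by $1-3H_i/4\le e^{-3/(4\ell)}$, and initially $\det S\le n^r$. After $s$ halvings, one of the disjoint bases has received at most $s/(2\ell)$ of them. Its unweighted determinant is a nonzero integer, so
$$
4^{-s/(2\ell)}\le\det S\le n^re^{-3s/(4\ell)}.
$$
Since $\log2<3/4$, the process stops after at most $Cn\log n$ halvings.

Finally, let $\psi\in\mathcal L$ with $\|\psi\|_1\le\ell$. Then
$$
\|\psi\|_\infty^2\le\|\psi\|_2^2/\ell\le\|\psi\|_\infty,
$$
which gives both remaining claims. ∎
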